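# The Limiting Noise Constant of ArMOMP Is Optimal Among Polynomial-Time Block Decoders Exactly When Small-Set Expansion Search Is Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Atom-refined multiway orthogonal matching pursuit (ArMOMP) reconstructs a block-sparse tensor of order $d$ from separable measurements. Its published error bound is a constant times the Frobenius norm of the noise, and this constant tends to $3d+4$ as the restricted isometry constants tend to zero. In this paper, we determine how far that limit can be lowered. For every fixed $d\ge2$, we prove that the exact worst-case limit for ArMOMP is $\varphi_d=(\sqrt d+\sqrt{d+4})/2$. We then consider all deterministic decoders that, like ArMOMP, return a tensor supported on a block of the prescribed size. With unlimited time, the best limiting constant is the golden ratio for every $d$. In polynomial time it is $\varphi_d$, provided that the Small-Set Expansion Hypothesis holds and $\mathrm P\ne\mathrm{NP}$. An assumption of this kind is necessary: $\varphi_d$ can be beaten in polynomial time if and only if a search version of small-set expansion can be solved in polynomial time.

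**INDEX TERMS** Compressive sensing, multi-dimensional block-sparsity, greedy algorithm, robustness to noise, small-set expansion.

## I. INTRODUCTION

Compressive sensing recovers a structured signal from few linear measurements. For multi-dimensional signals, it is convenient to apply a separate sensing matrix to each dimension [1], [2]. The measurements are then

$$Y=\mathcal AX+N,\qquad \mathcal AX=X\times_1\Phi_1\cdots\times_d\Phi_d,\tag{1}$$

where $N$ is arbitrary noise. In the block-sparse model of Caiafa and Cichocki [2], the nonzero entries of $X$ lie in a $k_1\times\cdots\times k_d$ sub-tensor.

Zhao, Fu, Ren, and Wang [3] introduced ArMOMP for this model. It is a multiway form of subspace pursuit [4] that selects and discards indexes by the Frobenius norms of tensor bands. Under the restricted isometry property (RIP), Theorem 7 of [3] gives

$$\|\hat X-X\|_F\le C\|N\|_F,\tag{2}$$

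with $C\to3d+4$ as the RIP constants tend to zero. This leaves open whether the growth with $d$ comes from the analysis, the algorithm, or the problem.

Related work includes improved RIP conditions for subspace pursuit [5], coherence-based guarantees for tensor pursuits [6], and recovery with approximate model projections [7]. To our knowledge, none of it determines the best constant in (2) for block-sparse tensors. Three other results are closer to our arguments. Hard thresholding of vectors has the golden ratio as its sharp error constant [8], [9]. The truncated higher-order SVD is within a factor $\sqrt d$ of the best Tucker approximation [10], and Fahrbach and Ghadiri [11] showed that this analysis is tight. Finally, Gandhi and Kortsarz [12] showed that choosing a given number of vertices to cover the fewest edges is hard to approximate below a factor 2, assuming the Small-Set Expansion Hypothesis (SSEH) [13], [14]. Our reduction starts from their counting argument.

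Our contributions, for every fixed $d\ge2$, are as follows.

- We prove an explicit error bound for ArMOMP whose constant tends to
$$\varphi_d=\frac{\sqrt d+\sqrt{d+4}}2\tag{3}$$
as the RIP constants tend to zero. An example shows that this limit is exact.
- Assuming SSEH and $\mathrm P\ne\mathrm{NP}$, we prove that no deterministic polynomial-time decoder with block-sparse output has a smaller limit, however it chooses its coefficients. Exhaustive search attains the optimal limit $\varphi_1=1.618\ldots$, so the dependence on $d$ is entirely computational.
- We prove a converse. A polynomial-time algorithm for small-set expansion search yields a polynomial-time decoder that beats $\varphi_d$ for sufficiently small RIP constants.

Section II states the problem. Section III analyzes ArMOMP, and Section IV treats general decoders. Section V concludes, and the lemmas are proved in the Appendix.

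## II. PRELIMINARIES

### A. NOTATION AND DEFINITIONS

All tensors are real, $\|\cdot\|$ is the Frobenius norm, and $*$ denotes transposition. The mode-$j$ unfolding of $H$ is $H_{(j)}$. We write $H|_Q$ for the tensor that equals $H$ on a set of positions $Q$ and vanishes elsewhere. The *band* $H[j,i]$ is the part of $H$ whose $j$th index is $i$, and $H[j,B]$ is the part whose $j$th index lies in $B$.

*Definition 1:* A *box* is a product $S=S_1\times\cdots\times S_d$ of index sets. It is a *block* if $|S_j|=k_j$ for all $j$. A tensor is *block-sparse* if it vanishes outside some block.

*Definition 2:* Let $0\le\delta<1$. The matrices $\Phi_j\in\mathbb R^{m_j\times n_j}$ are *$\delta$-admissible* if $n_j\ge3k_j$ and
$$(1-\delta)\|x\|^2\le\|\Phi_jx\|^2\le(1+\delta)\|x\|^2$$
for every $j$ and every $3k_j$-sparse $x$.

Let $P_{S_j}$ be the orthogonal projection onto the span of the columns of $\Phi_j$ indexed by $S_j$, acting in dimension $j$. Put $P_S=\prod_jP_{S_j}$. The least squares fit to $Y$ supported on $S$ is denoted by $X^S$. Thus $\mathcal AX^S=P_SY$, and its residual norm is
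$$r(S)=\|(I-P_S)Y\|.$$

We also use

$$\kappa=\Big(\frac{1+\delta}{1-\delta}\Big)^{d/2},\qquad g(\lambda)=\frac{\lambda+\sqrt{\lambda^2+4}}2 .\tag{4}$$

For $\lambda\ge0$, $g(\lambda)$ is the spectral norm of $\begin{pmatrix}1&0\\ \lambda&1\end{pmatrix}$. Note that $\varphi_d=g(\sqrt d)=\sqrt d+1/\varphi_d$.

### B. PROBLEM STATEMENT

The order $d\ge2$ is fixed. The sizes $k_j,m_j,n_j$ are part of the input. When running time is discussed, inputs are rational and time is measured in their bit length.

*Definition 3:* A *block decoder* is a deterministic algorithm that maps $(\{\Phi_j\},\{k_j\},Y)$ to a block-sparse tensor $\hat X$. It has *noise constant* $C$ for given matrices if (2) holds whenever $Y=\mathcal AX+N$ with $X$ block-sparse.

Let $C_d^{\rm all}$ be the infimum of those $C$ for which, for some $\delta>0$, one block decoder has noise constant $C$ for all $\delta$-admissible matrices. Define $C_d^{\rm poly}$ in the same way for polynomial-time block decoders. Our aim is to determine these two numbers.

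The second depends on a graph problem. For a matrix $K$, write $K(A,B)=\sum_{a\in A,\,b\in B}K_{ab}$.

*Definition 4:* Let $0<\eta<1/2$. An instance of $\mathrm{SSE}(\eta)$ consists of an integer $s\ge1$ and a symmetric doubly stochastic rational matrix $K$ indexed by a set $V$. It is promised that some $s$-element set $A$ satisfies $K(A,A)\ge(1-\eta)s$. The task is to find an $s$-element set $F$ with $K(F,F)>\eta s$.

*Hypothesis H:* There is no $\eta\in(0,1/2)$ for which $\mathrm{SSE}(\eta)$ is solvable in polynomial time.

SSEH [13] asserts that for every small $\eta>0$ there is $\mu>0$ for which the following cases are NP-hard to distinguish. Here $K$ is the random walk matrix of a regular graph and $s=\mu|V|$. In the first case the promise above holds. In the second, every $s$-element set satisfies $K(F,F)\le\eta s$. A search algorithm would distinguish the cases, so SSEH and $\mathrm P\ne\mathrm{NP}$ together imply H.

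We use three standard facts.

*Lemma 1:* Let the matrices be $\delta$-admissible.

(a) If $H$ is supported on a box with sides at most $3k_j$, then
$$(1-\delta)^d\|H\|^2\le\|\mathcal AH\|^2\le(1+\delta)^d\|H\|^2.$$

(b) For every box $S$ and every $Y$,
$$\|(I-P_S)Y\|^2\le\sum_j\|(I-P_{S_j})Y\|^2.$$

(c) (Wielandt's inequality.) Let $x\perp y$. If a linear map $B$ satisfies $\alpha\|h\|^2\le\|Bh\|^2\le\beta\|h\|^2$ on their span, with $\alpha>0$, then
$$|\langle Bx,By\rangle|\le\frac{\beta-\alpha}{\beta+\alpha}\|Bx\|\,\|By\|.$$

## III. ROBUSTNESS OF ARMOMP TO NOISE

### A. THE ALGORITHM

Admissibility implies $m_j\ge3k_j$, so the algorithm of [3] takes the following form. Ties may be broken arbitrarily.

The initial set $S_j$ indexes the $k_j$ largest bands, in dimension $j$, of $Y\times_j\Phi_j^*$. An iteration maps a block $S$ to a block $S'$ in two steps.

1. *Mixture.* Let $R=(I-P_S)Y$. For each $j$, let $\Delta_j$ consist of the $k_j$ indexes outside $S_j$ with the largest bands of $R\times_j\Phi_j^*$ in dimension $j$. Put $U_j=S_j\cup\Delta_j$.
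2. *Refinement.* For each $j$, let $S'_j\subseteq U_j$ index the $k_j$ largest bands of $X^U$ in dimension $j$.

As in Theorem 7 of [3], the algorithm stops when $r(S')\ge r(S)$ and returns $X^S$.

### B. UPPER BOUND

*Theorem 1:* Let the matrices be $\delta$-admissible, and suppose that $\rho=2\sqrt d\,\kappa\delta<1$. Then ArMOMP stops and has noise constant

$$C_d(\delta)=\frac{\kappa\,g(\lambda)}{(1-\delta)^{d/2}},\qquad \lambda=\frac{\sqrt d\,\kappa(1+4\delta)}{1-\rho}.\tag{5}$$

For fixed $\delta$ and $\epsilon\in(0,1)$, the same holds with $\lambda+\epsilon$ in place of $\lambda$ if the algorithm is cut off after a suitable polynomial number of iterations. Since $C_d(\delta)\to\varphi_d$ as $\delta\to0$, we have $C_d^{\rm poly}\le\varphi_d$.

The theorem follows from two lemmas. The first compares the new residual with that of an arbitrary block. The second turns such a comparison into an error bound.

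*Lemma 2:* If $\delta\le1/3$, then for every $Y$ and all blocks $S,T$, the block $S'$ obtained from $S$ satisfies

$$r(S')\le\sqrt d\,\kappa\,\big[(1+4\delta)\,r(T)+2\delta\,r(S)\big].\tag{6}$$

*Lemma 3:* Let $Y=\mathcal AX+N$ with $X$ supported on a block $T$. If a block $S$ satisfies $r(S)\le\lambda\,r(T)$ for some $\lambda\ge0$, then
$$\|X^S-X\|\le\kappa(1-\delta)^{-d/2}g(\lambda)\|N\|.$$

*Proof of Theorem 1:* Since $d\ge2$, the condition $\rho<1$ forces $\delta<1/3$. The residual decreases strictly until the algorithm stops, and there are finitely many blocks, so it does stop. At that point $r(S)\le r(S')$, and (6) gives $r(S)\le\lambda r(T)$ for every block $T$. Lemma 3 yields (5).

If the algorithm has not stopped after $l$ iterations, then (6) gives
$$r(S)\le\rho^l\|Y\|+\lambda r(T).$$
Every squared residual is a rational number of polynomial bit length. Hence every nonzero residual is at least $2^{-q}$, with $q$ polynomial in the input length. Polynomially many iterations ensure $\rho^l\|Y\|<\epsilon2^{-q}$. Then $r(S)\le(\lambda+\epsilon)r(T)$, whether or not $r(T)=0$, and Lemma 3 applies again. Each iteration uses only rational linear algebra and comparisons of squared norms. □

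**TABLE 1.** Limiting constants as $\delta\to0$, and the ranges in which the bounds apply.

| $d$ | 2 | 3 | 4 |
|---|---|---|---|
| Constant in [3] | 10 | 13 | 16 |
| Constant $\varphi_d$ | 1.932 | 2.189 | 2.414 |
| Critical $\delta$ reported in [3] | 0.081 | 0.051 | 0.036 |
| Theorem 1 applies for $\delta\le$ | 0.22 | 0.17 | 0.14 |

*Remark:* For $d\delta\le1/4$, formula (5) gives $C_d(\delta)=\varphi_d(1+O(d\delta))$, with an absolute implied constant.

### C. A MATCHING EXAMPLE

We adapt the tensor used in [11] for the higher-order SVD. Let $k_j=2$, $\Phi_j=I_6$, and $0<\epsilon<1$. Let $Q$ consist of the $d$ positions with one index equal to 2 and all others equal to 1. The nonzero entries of $Y$ are
$$Y(1,\dots,1)=2,\qquad Y(3,\dots,3)=1+\epsilon,\qquad Y=1\ \text{on }Q.$$

The initialization selects $\{1,3\}^d$. The mixture adds the index 2 in every dimension, and the refinement removes it again. The algorithm therefore stops on $\{1,3\}^d$.

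Let $X$ equal 2 at $(1,\dots,1)$, equal $\varphi_d/\sqrt d$ on $Q$, and vanish elsewhere. It is supported on the block $\{1,2\}^d$. With $N=Y-X$,
$$\frac{\|\hat X-X\|^2}{\|N\|^2}=\frac{(1+\epsilon)^2+\varphi_d^2}{(1+\epsilon)^2+\varphi_d^{-2}}\longrightarrow\varphi_d^2\qquad(\epsilon\to0).$$
Thus $\varphi_d$ is the exact limiting constant of ArMOMP, with no complexity assumption.

## IV. LIMITS FOR GENERAL BLOCK DECODERS

### A. UNLIMITED TIME

*Theorem 2:* For every $d\ge2$, $C_d^{\rm all}=\varphi_1=(1+\sqrt5)/2$.

*Proof:* For the upper bound, minimize $r(S)$ over all blocks and apply Lemma 3 with $\lambda=1$.

For the lower bound, consider a decoder with noise constant $C$. Take $k_j=k$ and $\Phi_j=I_{3k}$. Let $Y$ equal 1 at the positions $(i,1,\dots,1)$ with $i\le k+1$, and vanish elsewhere. Some block-sparse tensor is at distance 1 from $Y$, so $\|\hat X-Y\|\le C+1$.

The output vanishes at one of these $k+1$ positions. At some other one it is at least $1-(C+1)/\sqrt k$. Obtain $X$ from $Y$ by putting $\varphi_1$ at the former position and 0 at the latter. Then $X$ is block-sparse, $\|Y-X\|^2=1+\varphi_1^{-2}$, and $\|\hat X-X\|^2\ge\varphi_1^2+1-o(1)$ as $k\to\infty$. Hence $C\ge\varphi_1$. □

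### B. POLYNOMIAL TIME

The next theorem is the main lower bound. It applies to every efficiently constructible family of admissible matrices, so it cannot be avoided by designing the matrices.

*Theorem 3:* Fix $d\ge2$ and $0\le\delta<1$. Suppose that, for each $k$, rational $\delta$-admissible matrices for $k_1=\dots=k_d=k$ are constructed in time polynomial in $k$. If a polynomial-time block decoder has noise constant
$$C<(1+\delta)^{-d/2}\varphi_d$$
for all these matrices, then Hypothesis H is false.

Two costs must be forced at once. The decoder must lose energy separately in all $d$ dimensions, and it must retain the noise at almost full amplitude. We show that a decoder that avoids either cost reveals a poorly expanding set. The following lemma extracts that set.

*Lemma 4:* Let $K$ be symmetric and doubly stochastic on $V$, and let $2\le s\le|V|$. The following can be computed in polynomial time.

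(a) Given $W\subseteq V$ with $s\le|W|\le2s$, an $s$-element set $F$ with $K(F,F)\ge K(W,W)/6$.

(b) Given $B\subseteq V$ with $|B|\le s$, an $s$-element set $F$ with $K(F,F)\ge\langle\mathbf 1_B,Ky\rangle/6$ for all $y\in[0,1]^V$ satisfying $\sum_iy_i\le s$.

*Proof of Theorem 3:* Put $C_0=C(1+\delta)^{d/2}<\varphi_d$. Let $\tau>0$ be a small rational number, to be fixed at the end, and let $\eta=\tau^3$. Implied constants depend only on $d$.

Consider an instance $(K,s)$ of $\mathrm{SSE}(\eta)$ on $V=\{1,\dots,v\}$, with unknown promised set $A$. If $s=1$, we try all vertices. If $s\ge2$ and $s>v/2$, Lemma 4(a) with $W=V$ solves the instance. So assume $2\le s\le v/2$.

*1) The reduction.* Put $k=v-s$, so that $v\le2k$. On $V^d$ define
$$w(i_1,\dots,i_d)=\sum_{u\in V}\prod_{j=1}^dK_{ui_j},\qquad Z=\sqrt w,$$
and extend $Z$ by zeros. We regard $w$ as a measure. Every band indexed by $V$ has mass 1, and for $j\ne h$,

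$$w\{i_j\in B,\ i_h\in B'\}=\langle\mathbf 1_B,K^2\mathbf 1_{B'}\rangle.\tag{7}$$

Compute a rational tensor $Z'$ supported on $V^d$ with $\|Z'-Z\|\le\eta$. Run the decoder on $Y=\mathcal AZ'$. By Lemma 1(a), its output satisfies

$$\|\hat X-X\|\le C_0\big(\|Z-X\|+\eta\big)\tag{8}$$

for every block-sparse $X$ supported in $V^d$.

Since $\hat X$ is block-sparse, we can choose $B_j\subseteq V$ with $|B_j|=s$ and $\hat X[j,B_j]=0$, for $j=1,\dots,d$. Also put
$$B_0=\{i\in V:\|\hat X[1,i]\|<1-\tau\},$$
and split $B_0$ into $\lceil|B_0|/s\rceil$ pieces of size at most $s$. Apply Lemma 4(b) to each piece and to each of $B_1,\dots,B_d$. We claim that one of the resulting sets solves the instance.

Suppose not. Then every tested set $B$ satisfies $\langle\mathbf 1_B,Ky\rangle\le6\eta s$ for all $y$ as in Lemma 4(b). Taking $y=K\mathbf 1_{B'}$ with $|B'|\le s$ gives

$$\langle\mathbf 1_B,K^2\mathbf 1_{B'}\rangle\le6\eta s.\tag{9}$$

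Taking $y=\mathbf 1_A$ gives

$$|B\cap A|\le K(B,A)+\sum_{i\in A}\big(1-K(i,A)\big)\le7\eta s.\tag{10}$$

*2) A good block exists.* Let $T=(V\setminus A)^d$, which is a block. Then

$$\|Z-Z|_T\|^2\le\sum_{u\in V}\min\{1,dK(u,A)\}\le s+dK(V\setminus A,A)\le(1+d\eta)s.\tag{11}$$

*3) The decoder loses energy in every dimension.* Let
$$Q=\{i\in T:\ i_j\in B_j\text{ for some }j\in\{1,\dots,d\}\}.$$
The output vanishes on $Q$. Each event $\{i_j\in B_j\}$ has mass $s$. By (7) and (9), two such events intersect in mass at most $6\eta s$. Each intersects each event $\{i_h\in A\}$ in mass at most $7\eta s$, by (7) and (9) if $h\ne j$ and by (10) if $h=j$. Inclusion–exclusion gives

$$(d-10d^2\eta)s\le w(Q)\le ds.\tag{12}$$

*4) The decoder retains the bands indexed by $A$.* Apply (8) with $X=Z|_T$ and use (11). This gives $\|\hat X-Z\|^2=O(s)$. Each index in $B_0$ contributes at least $\tau^2$ to this quantity, so $B_0$ has $O(\tau^{-2})$ pieces. By (10), $|B_0\cap A|=O(\tau)s$. Therefore

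$$\|\hat X[1,A]\|^2\ge(1-\tau)^2|A\setminus B_0|\ge(1-O(\tau))s.\tag{13}$$

*5) A second signal explains the same data.* Put
$$X=Z|_T+t\,Z|_Q,\qquad t=\frac1{\sqrt d\,\varphi_d}.$$
This tensor is supported on $T$, and $(1+t)\sqrt d=\varphi_d$. By (11) and (12),
$$\|Z-X\|^2\le\big(1+\varphi_d^{-2}+O(\tau)\big)s.$$
The positions with $i_1\in A$ are disjoint from $Q$, and $X$ vanishes on them. Hence (12) and (13) give
$$\|\hat X-X\|^2\ge\|\hat X[1,A]\|^2+(1+t)^2w(Q)\ge\big(1+\varphi_d^2-O(\tau)\big)s.$$

Inserting both estimates into (8) yields $C_0\ge\varphi_d-O(\tau)$. This is a contradiction once $\tau$ is small enough in terms of $d$ and $C_0$. The claim follows, so $\mathrm{SSE}(\tau^3)$ is solvable in polynomial time. □

*Remark:* The restriction to block-sparse outputs is essential, since for identity matrices the output $Y$ has noise constant 1. Step 5 also uses the fact that (2) holds for all decompositions of the same data. We make no claim about randomized decoders that are only required to succeed for each fixed pair $(X,N)$.

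### C. NECESSITY OF THE HYPOTHESIS

*Theorem 4:* If Hypothesis H is false, then $C_d^{\rm poly}<\varphi_d$ for every $d\ge2$.

The proof uses an algorithm for small-set expansion to improve the refinement step.

*Lemma 5:* If H is false, there is $c\in(0,1)$ with the following property. Given a rational tensor $H$ on a box $U$ with $|U_j|\ge k_j$, one can find in polynomial time a block $S'\subseteq U$ such that
$$\|H-H|_{S'}\|^2\le(d-c)\min_{\text{blocks }T\subseteq U}\|H-H|_T\|^2.$$

*Lemma 6:* Let $L\ge1$ be an integer and let $\delta'=(L+1)\delta\le1/3$. Let $S,T$ be blocks with $r(S)\le2\sqrt d\,r(T)$. Form $U$ from $S$ by a mixture step that adds $Lk_j$ indexes in dimension $j$, or all remaining indexes if there are fewer. Then
$$r(T\cap U)\le\big(1+O(L^{-1/2}+\delta)\big)\,r(T),$$
where the implied constant depends only on $d$.

Here and below we use the inequality $\delta_{tk}\le t\,\delta_{2k}$ between RIP constants, valid for positive integers $t,k$ [15, Cor. 3.4]. It shows that Lemma 1(a) holds on $U$ with $\delta'$ in place of $\delta$.

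*Proof of Theorem 4:* For small $\delta$, the truncated algorithm of Theorem 1 finds a block $S$ with $r(S)\le2\sqrt d\,r(T)$ for every block $T$. Form $U$ as in Lemma 6, apply Lemma 5 to $H=X^U$, and return $X^{S'}$.

Let $T$ be a block supporting $X$. The box $T\cap U$ lies in some block inside $U$. Hence
$$\|(P_U-P_{S'})Y\|^2\le\|\mathcal A(H-H|_{S'})\|^2\le(1+\delta')^d(d-c)\|H-H|_T\|^2.$$
The tensor $H-X^{T\cap U}$ is supported on $U$ and equals $H$ outside $T$. Hence
$$(1-\delta')^d\|H-H|_T\|^2\le\|(P_U-P_{T\cap U})Y\|^2.$$

Let $\kappa'$ be the value of $\kappa$ at $\delta'$. Combining the two inequalities, adding $r(U)^2$, and using $d-c\ge1$ gives
$$r(S')\le\kappa'\sqrt{d-c}\;r(T\cap U).$$
Now apply Lemmas 6 and 3. Choosing first $L$ large and then $\delta$ small brings the resulting noise constant arbitrarily close to $g(\sqrt{d-c})<\varphi_d$. □

Theorems 1 and 4, together with Theorem 3 for identity matrices, give the full statement.

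*Corollary 1:* For each fixed $d\ge2$, $C_d^{\rm poly}=\varphi_d$ if and only if Hypothesis H holds. In particular, equality holds for every $d\ge2$ under SSEH and $\mathrm P\ne\mathrm{NP}$.

## V. CONCLUSION

The limiting noise constant $3d+4$ of [3] can be lowered to $\varphi_d$ without changing the algorithm, and no further for that algorithm. Among deterministic block decoders, unlimited computation lowers it to the golden ratio. Any polynomial-time improvement on $\varphi_d$, even for a single order $d\ge2$, is equivalent to solving small-set expansion search. These statements concern the limit $\delta\to0$. We have not determined the exact optimal constant at a fixed positive $\delta$.

## APPENDIX

### A. PROOF OF LEMMA 1

Part (a) follows by applying Definition 2 to the fibers in one dimension at a time, as in [3, Lemma 1].

For (b), the projections $P_{S_j}$ commute, so they are simultaneously diagonalizable. The claim reduces to $1-\prod_jp_j\le\sum_j(1-p_j)$ for $p_j\in\{0,1\}$.

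For (c), rescale so that $\|Bx\|=\|By\|=1$ and $t=\langle Bx,By\rangle\ge0$. Since $\|x+y\|=\|x-y\|$, we have $(2+2t)/\beta\le(2-2t)/\alpha$, which is the claim. □

### B. PROOF OF LEMMA 2

Put $a=r(T)$ and $r=r(S)$. Fix $j$ and write $\Phi=\Phi_j$. A set subscript selects columns of $\Phi$ and rows of other matrices.

Let $M=T_j\setminus U_j$. Since $|\Delta_j\setminus T_j|=|T_j\setminus\Delta_j|\ge|M|$, we can choose $F\subseteq\Delta_j\setminus T_j$ with $|F|=|M|$. Then
$$J_j=(T_j\setminus M)\cup F$$
is a $k_j$-element subset of $U_j$. We first show that it fits the data almost as well as $T_j$.

*1) Mixture.* Write $Y_{(j)}=\Phi Z+E$, where $Z$ is supported on the rows $T_j$ and $\Phi_{T_j}^*E=0$. Then $\|E\|=\|(I-P_{T_j})Y\|\le a$.

The unfolded residual has the form $R_{(j)}=\Phi W+E$, where $W-Z$ is supported on the rows $S_j$. Consequently,

$$W_M=Z_M,\qquad W_F=0,\qquad\|W\|\le\frac{r+a}{\sqrt{1-\delta}}.\tag{14}$$

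Let $G$ be the restriction of $(\Phi^*\Phi-I)W$ to the rows $S_j\cup T_j\cup F$. There are at most $3k_j$ such rows and they contain the support of $W$, so $\|G\|\le\delta\|W\|$. We have

$$\Phi_M^*R_{(j)}=Z_M+G_M,\qquad\Phi_F^*R_{(j)}=\Phi_F^*E+G_F.\tag{15}$$

The mixture preferred $F$ to $M$, so the first matrix in (15) has norm at most that of the second. With $p=\|P_FE\|\le a$, this gives
$$\|Z_M\|\le\sqrt{1+\delta}\,p+\sqrt2\,\delta\|W\|.$$
Put $z=\|\Phi_MZ_M\|$. By (14) and $\delta\le1/3$,

$$z\le(1+\delta)p+2\delta(r+a).\tag{16}$$

The columns of $\Phi Z-\Phi_MZ_M+P_FE$ lie in the span of $\Phi_{J_j}$. Also $\langle\Phi_MZ_M,E\rangle=0$, and Lemma 1(c) gives $|\langle\Phi_MZ_M,P_FE\rangle|\le\delta zp$. Therefore
$$\|(I-P_{J_j})Y\|^2\le\|\Phi_MZ_M+E-P_FE\|^2\le(z+\delta p)^2+(a^2-p^2).$$
By (16), $z+\delta p\le p+4\delta a+2\delta r$. The triangle inequality in $\mathbb R^2$ now gives

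$$\|(I-P_{J_j})Y\|\le(1+4\delta)a+2\delta r.\tag{17}$$

*2) Refinement.* By Lemma 1(a) and the choice of $S'_j$,
$$\|(I-P_{S'_j})P_UY\|\le(1+\delta)^{d/2}\|X^U[j,U_j\setminus S'_j]\|\le(1+\delta)^{d/2}\|X^U[j,U_j\setminus J_j]\|.$$
On the other hand, $(I-P_{J_j})P_UY=\mathcal AH$ for a tensor $H$ that is supported on $U$ and agrees with $X^U$ on the bands $U_j\setminus J_j$. Hence
$$(1-\delta)^{d/2}\|X^U[j,U_j\setminus J_j]\|\le\|(I-P_{J_j})P_UY\|\le\|(P_{U_j}-P_{J_j})Y\|.$$

Using $S'\subseteq U$, Lemma 1(b), and these two estimates, we obtain
$$\begin{aligned}r(S')^2&=r(U)^2+\|(I-P_{S'})P_UY\|^2\\&\le\sum_j\Big[\|(I-P_{U_j})Y\|^2+\kappa^2\|(P_{U_j}-P_{J_j})Y\|^2\Big]\\&\le\kappa^2\sum_j\|(I-P_{J_j})Y\|^2 .\end{aligned}$$
Substituting (17) proves (6). □

### C. PROOF OF LEMMA 3

Put $a=\|(I-P_T)N\|=r(T)$ and $b=\|P_TN\|$, so that $a^2+b^2=\|N\|^2$. Let $R=(I-P_S)Y$ and
$$e=\mathcal A(X^S-X)=N-R.$$
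Then $\|P_Te\|\le\lambda a+b$.

Let $H=X^S-X^S|_T$ and $f=(I-P_T)e=(I-P_T)\mathcal AH$. The tensor $H$ is orthogonal to all tensors supported on $T$. Lemma 1(a) and (c), applied on the box with sides $S_j\cup T_j$, give
$$\|P_T\mathcal AH\|\le\frac{\kappa^2-1}{\kappa^2+1}\|\mathcal AH\|.$$
By the Pythagorean theorem,
$$\|P_T\mathcal AH\|\le\frac{\kappa^2-1}{2\kappa}\|f\|\le(\kappa-1)\|f\|.$$

Since $H$ is supported on $S$, we have $R\perp\mathcal AH$. Thus
$$\|f\|^2=\langle f,N-R\rangle=\langle f,(I-P_T)N\rangle+\langle P_T\mathcal AH,R\rangle\le\|f\|\big(a+(\kappa-1)\lambda a\big).$$
It follows that
$$\|e\|\le\sqrt{a^2+(\lambda a+b)^2}+(\kappa-1)\lambda a\le\kappa\,g(\lambda)\|N\|,$$
where we used the matrix description of $g$ and $\lambda\le g(\lambda)$. Lemma 1(a) completes the proof. □

### D. PROOF OF LEMMA 4

Deleting a uniformly random vertex from a $t$-element set preserves each ordered pair with probability at least $(t-2)/t$. The best single deletion therefore preserves at least this fraction of the internal weight. Repeating it until $s$ vertices remain preserves a fraction of at least
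$$\prod_{t=s+1}^{2s}\frac{t-2}t=\frac{s-1}{2(2s-1)}\ge\frac16.$$
This proves (a).

For (b), let $B'$ index the $s$ largest entries of $K\mathbf 1_B$. Then $K(B,B')\ge\langle\mathbf 1_B,Ky\rangle$ for all permitted $y$. Apply (a) to $W=B\cup B'$. □

### E. PROOF OF LEMMA 5

Suppose that $\mathrm{SSE}(\eta)$ is solvable in polynomial time. Decreasing $\eta$ only makes the problem easier, so we may take it rational. Put $\gamma=\eta/20$ and $c=\gamma^2$.

*1) Reduction to two dimensions.* In each dimension $j\ge3$, discard the $|U_j|-k_j$ smallest bands. Each such choice removes at most the optimal squared error. It remains to treat dimensions 1 and 2 together within a factor $2-c$.

Let $W_{il}=\sum_{i_3,\dots,i_d}H(i,l,i_3,\dots,i_d)^2$, with row sums $p_i$ and column sums $q_l$. Write $p(A)=\sum_{i\in A}p_i$, and similarly $q(B)$. We must delete a set $A$ of $|U_1|-k_1$ rows and a set $B$ of $|U_2|-k_2$ columns, at
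$$\operatorname{cost}(A,B)=p(A)+q(B)-W(A,B).$$
The cost is monotone in both sets. Let $(A^\circ,B^\circ)$ be optimal, with cost $\omega$. Then $\omega$ is at most the optimal squared error, so it suffices to achieve cost $(2-c)\omega$.

*2) The easy cases.* Let $A_0$ and $B_0$ be the lightest row and column sets of the required sizes. For a fixed row set, the best column set is found by sorting. Since
$$\operatorname{cost}(A_0,B^\circ)\le\omega+p(A_0\setminus A^\circ),$$
the best response to $A_0$ succeeds if $p(A_0\setminus A^\circ)\le(1-c)\omega$. The same holds for columns. Assume that both conditions fail.

Put $D=A^\circ\setminus A_0$, $s=|D|$, and $\theta=\max_{i\in A_0}p_i$. Define $E=B^\circ\setminus B_0$, $s'$, and $\theta'$ analogously. Since $|A_0\setminus A^\circ|=s$ and $|B_0\setminus B^\circ|=s'$,

$$(1-c)\omega<s\theta\le p(D)\le\omega,\qquad(1-c)\omega<s'\theta'\le q(E)\le\omega.\tag{18}$$

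In particular $\theta,\theta'>0$. The algorithm tries all values of $s$ and $s'$, stops the SSE solver at its time bound, and keeps the cheapest feasible candidate. We analyze the correct values.

*3) An expansion instance.* Call a row *eligible* if it lies outside $A_0$ and $p_i\le(1+\gamma)\theta$. Define eligible columns in the same way.

All rows of $D$ have $p_i\ge\theta$, and (18) gives $\sum_{i\in D}(p_i-\theta)\le c\omega$. An ineligible row of $D$ has $p_i-\theta\ge\gamma p_i/2$. These rows therefore weigh at most $2\gamma\omega$ in total, and likewise for the ineligible columns of $E$. Since $\operatorname{cost}(D,E)\le\omega$, we also have $W(D,E)\ge(1-2c)\omega$. The eligible parts $D'$ and $E'$ thus satisfy
$$W(D',E')\ge(1-6\gamma)\omega.$$

Let $V$ consist of all rows and $\lceil2s/\eta\rceil$ new vertices. For eligible rows $i,i'$, put
$$K^0_{ii'}=\frac1{(1+\gamma)\theta}\sum_{l\text{ eligible}}\frac{W_{il}W_{i'l}}{q_l},$$
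and set all other entries to zero. This matrix is symmetric, with row sums at most 1. By the Cauchy–Schwarz inequality and (18),
$$K^0(D,D)\ge\frac{W(D',E')^2}{(1+\gamma)\theta\,q(E')}\ge\frac{(1-6\gamma)^2}{1+\gamma}\,s\ge(1-\eta)s.$$

Put $b=\mathbf 1-K^0\mathbf 1$ and $K=K^0+bb^*/\sum_ib_i$. Then $(K,s)$ is a valid instance of $\mathrm{SSE}(\eta)$. Because $\sum_ib_i\ge2s/\eta$, the added term contributes at most $\eta s/2$ inside any $s$-element set. The eligible rows in the solver's output therefore form a set $F$ with $|F|\le s$ and $K^0(F,F)\ge\eta s/2$.

*4) Rounding.* For eligible columns put $y_l=W(F,l)/q_l\in[0,1]$. Then
$$\sum_ly_lW(F,l)\ge\frac{\eta s\theta}2,\qquad\sum_ly_l\le\frac{(1+\gamma)s\theta}{\theta'}\le2s',$$
where the last step uses (18). Let $G$ consist of the $s'$ eligible columns with the largest $W(F,l)$, or of all eligible columns if there are fewer. Comparing with the weights $y_l/2$ gives
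$$W(F,G)\ge\eta s\theta/4\ge4\gamma\omega.$$

Complete $F$ to a row set $A$ of the required size, using the lightest rows of $A_0$. Then
$$p(A)\le p(A^\circ\cap A_0)+(1+\gamma)s\theta\le(1+\gamma)p(A^\circ)\le(1+\gamma)\omega.$$
Complete $G$ to $B$ in the same way. We obtain
$$\operatorname{cost}(A,B)\le2(1+\gamma)\omega-4\gamma\omega\le(2-c)\omega.\qquad\square$$

### F. PROOF OF LEMMA 6

For each $j$, use the notation $\Phi,M,Z,W$ of Appendix B, now for the enlarged mixture. The bound on $\|W\|$ in (14) and the first identity in (15) remain valid, with $F=\emptyset$.

If $M\ne\emptyset$, then $Lk_j$ indexes were preferred to every index of $M$. Hence
$$\|\Phi_M^*R_{(j)}\|^2\le\frac1L\|\Phi_{\Delta_j}^*R_{(j)}\|^2\le\frac{1+\delta'}L\,r(S)^2.$$
Together with (14) and (15), this gives $\|Z_M\|=O(L^{-1/2}+\delta)\,r(T)$. Therefore
$$\|(P_{T_j}-P_{T_j\cap U_j})Y\|\le\|\Phi_MZ_M\|=O(L^{-1/2}+\delta)\,r(T),$$
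which is also true when $M=\emptyset$. Lemma 1(b), applied to $P_TY$, yields
$$r(T\cap U)^2\le r(T)^2+\sum_j\|(P_{T_j}-P_{T_j\cap U_j})Y\|^2,$$
and the claim follows. □
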